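# Admissible Bayes estimators that dominate the MVUE in arbitrary Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiesel, Eldar and Hero studied the mean-squared error (MSE) of concentration matrix estimators in decomposable graphical models. They showed that the minimum variance unbiased estimator (MVUE) dominates the maximum likelihood estimator (MLE) and is itself inadmissible. We complete this chain of improvements and remove the assumption of decomposability. For every graph on $p\ge2$ nodes, and every sample size $n\ge5$ at which the MVUE has finite MSE, the MVUE is dominated by the posterior mean under a proper prior. This estimator is positive definite and admissible. The MLE is also dominated by a posterior mean, and both statements fail for $p=1$. Behind these results is a sharp general bound: the normalized MSE of *any* estimator is matched by a posterior mean, at all parameter values simultaneously, up to an excess arbitrarily close to $16/((np-2)(np-4))$. No smaller constant is possible. We also give an explicit prior that dominates the MVUE for all sufficiently large $n$, and closed form admissible improvements in the saturated model.

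## I. Introduction

A Gaussian graphical model prescribes zeros in the concentration (inverse covariance) matrix, and thereby allows its estimation from few samples [1], [2]. The standard estimator is the MLE, whose MSE can be far from optimal. In the saturated model, improvements that combine the inverse sample covariance with the identity go back to Efron and Morris [3] and Haff [4]; see also [5]. The diagonal model reduces to independent gamma variables and has a literature of its own [6], [7].

Wiesel, Eldar and Hero [8] developed this theory for decomposable graphs. They derived the MVUE and extended Stein's unbiased risk estimate (SURE). With it they proved that the MVUE dominates the MLE, and that a biased estimator dominates the MVUE. These improvements need not be positive definite, and the last one is not the end of the chain. They pointed to Bayesian estimators and to non-decomposable graphs as directions for further work.

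A posterior mean is a natural candidate for ending the chain. It is positive definite, and it is admissible when its Bayes risk is finite. Many priors have been proposed, both for graphical models [9], [10] and for the saturated model [11], [12]. To our knowledge, however, no proper prior has been shown to dominate the MVUE in MSE for any graph with an edge. For a Gaussian mean, the corresponding question was settled by Strawderman [13], who found proper Bayes estimators that dominate the MLE in dimension five and higher; see [14] for recent developments.

In this paper, we answer the question for concentration matrices. The critical dimension is two, whatever the graph, and the result covers sample sizes far below $p$. We deduce it from a construction that also gives the exact worst-case cost of insisting on a posterior mean. That construction applies even when the graph is unknown. Since it relies on a fixed point theorem, we complement it with explicit priors for larger sample sizes.

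We use the classical connection between Bayes risk, Dirichlet integrals and superharmonic marginals, due to Brown [15] and Stein [16], and the fixed point map of Nash [17]. The additional observation is that adding a suitable data dependent multiple of the identity to a generalized Bayes estimator produces another one, with a lighter tailed prior. The MSE cost of this addition can be paid for by a Hardy inequality.

The paper is organized as follows. Section II formulates the problem. Section III determines the price of a proper prior, and Section IV treats the MVUE and the MLE. Section V presents explicit estimators, and Section VI concludes. The longer proofs are in the appendices.

We write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$ and $\|A\|^2=\langle A,A\rangle$. Gradients $\nabla$, Laplacians $\Delta$ and distances refer to this inner product. The space $H_0^1(\mathcal Q)$ is the closure of $C_c^\infty(\mathcal Q)$ in the Sobolev norm. The letter $C$ denotes a finite constant that may change from line to line.

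## II. Bayesian covariance estimation in graphical models

In this section, we describe the model, state the problem, and give the form of SURE that we need.

### A. Gaussian graphical models

Let $\mathcal G$ be any graph on $p$ nodes. Let $\mathcal L$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges. Denote its dimension by $D$, the orthogonal projection onto it by $\mathcal P$, and its positive definite elements by $\mathcal K_{\mathcal G}$.

The columns of the $p\times n$ matrix $X$ are independent zero mean Gaussian vectors with concentration matrix $K$. Put
$$
S=XX^T,\qquad T=\mathcal PS,\qquad \tau=\operatorname{Tr}S,\qquad \nu=np .
$$
The density of $X$ is $f_K=(2\pi)^{-\nu/2}(\det K)^{n/2}e^{-\langle K,S\rangle/2}$.

The following facts are standard [2], [18]. The statistic $T$ is complete and sufficient. The map $K\mapsto\mathcal PK^{-1}$ is a diffeomorphism from $\mathcal K_{\mathcal G}$ onto the interior $\mathcal Q$ of its dual cone in $\mathcal L$. The MLE exists exactly when $T\in\mathcal Q$, and then $\mathcal P\hat K_{\rm MLE}^{-1}=T/n$. By duality, the distance from $T\in\mathcal Q$ to the boundary is
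$$
d(T)=\inf_{K\in\mathcal K_{\mathcal G}}\langle K,T\rangle/\|K\| . \tag{1}
$$

### B. Problem formulation

The MSE is $R(\hat K,K)=E_K\|\hat K-K\|^2$. One estimator dominates another if its MSE is nowhere larger and somewhere smaller. An estimator is admissible if none dominates it.

For a measure $\pi$, write $f_\pi=\int f_K\,d\pi$ and $\hat K_\pi=\int Kf_K\,d\pi/f_\pi$. A prior is *proper* if it is a probability measure. We call it *regular* if in addition $\int\|K\|^2d\pi<\infty$. For any multiple of a regular prior, expanding the square gives
$$
\int\big[R(\hat K,K)-R(\hat K_\pi,K)\big]d\pi=\int\|\hat K-\hat K_\pi\|^2f_\pi\,dX . \tag{2}
$$
Hence the posterior mean under a regular prior is admissible. Our goal is to find such posterior means that dominate the standard estimators.

Assume throughout that $\nu\ge5$, and define
$$
c_\nu=E(\chi_\nu^2)^{-2}=\frac1{(\nu-2)(\nu-4)},\qquad w(K)=p\,E_K\tau^{-2}.
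$$
The function $w$ is continuous and satisfies
$$
\frac{\lambda_{\min}(K)^2}{n^2p}\le w(K)\le c_\nu\|K\|^2 . \tag{3}
$$
The lower bound follows from Jensen's inequality. For the upper bound, put $\kappa=(\det K)^{1/p}$. Minkowski's determinant inequality gives
$$
E_K\tau^{-2}=\int_0^\infty t\det(I+2tK^{-1})^{-n/2}dt\le\int_0^\infty t(1+2t/\kappa)^{-\nu/2}dt=c_\nu\kappa^2,
$$
and $p\kappa^2\le\|K\|^2$.

### C. MVUE and SURE for arbitrary graphs

We say that *the MVUE exists* if some unbiased estimator has finite MSE throughout $\mathcal K_{\mathcal G}$. Projecting it onto $\mathcal L$ and conditioning on $T$ then gives the MVUE, denoted by $U$.

For decomposable graphs, it suffices that $n$ be at least the largest clique size plus four, by the formula in [8]. For any graph, the largest degree plus five suffices. Indeed, the nonzero part of a row of $K$ is a row of the inverse covariance matrix of that node and its neighbors.

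**Lemma 1.** *Suppose that the MVUE exists.*

*(a) The statistic $T$ has a density. Its marginal density $m$ under a proper prior $\pi$ satisfies $2\nabla m=(U-\hat K_\pi)m$ weakly on $\mathcal Q$.*

*(b) If $\pi$ has finite support, then $\sqrt m\in H^1_0(\mathcal Q)$ and*
$$
\int\big[R(U,K)-R(\hat K_\pi,K)\big]d\pi=16\int\|\nabla\sqrt m\|^2dT . \tag{4}
$$

*(c) Let $m$ be any positive $C^2$ function on $\mathcal Q$ with $\|\nabla\log m\|^2+|\Delta\log m|\le C/d^2$. Then*
$$
R(U-2\nabla\log m,K)-R(U,K)=16\,E_K\frac{\Delta\sqrt m}{\sqrt m}. \tag{5}
$$

The proof is in Appendix A. We also use Hardy's inequality for convex domains [19]:
$$
\int\|\nabla u\|^2\ge\frac14\int \frac{u^2}{d^2},\qquad u\in H_0^1(\mathcal Q). \tag{6}
$$

## III. The price of a proper prior

In this section, the graph need not be known. The parameter set $\mathcal K$ is the union of the cones $\mathcal K_{\mathcal G}$ over any nonempty family of graphs on $p$ nodes. For $k\ge0$, let $\mathcal M_k$ be the set of proper priors on $\mathcal K$ with $\int(\operatorname{Tr}K^{-1})^kd\Pi<\infty$ whose posterior mean exists almost everywhere. The case $k=0$ imposes no moment condition.

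### A. Every estimator is nearly dominated by a posterior mean

**Theorem 1.** *For every estimator $\hat K$, every $k\ge0$ and every $\epsilon>0$, there is a regular prior $\Pi\in\mathcal M_k$ such that*
$$
R(\hat K_\Pi,K)\le R(\hat K,K)+\big[(4+2k)^2c_\nu+\epsilon\big]\|K\|^2\qquad\text{for all }K\in\mathcal K .
$$

The theorem follows from the next lemma, which converts a bound on average risks into a bound at every parameter value.

**Lemma 2.** *Let $k\ge0$ and $\epsilon>0$, and assume one of the following:*

*(i) $v(K)=\epsilon\|K\|^2$;*

*(ii) $v=\epsilon w$, $\mathcal K=\mathcal K_{\mathcal G}$, $n\ge5$, and the MLE exists with probability one.*

*Let $B:\mathcal K\to(-\infty,\infty]$ satisfy*
$$
\int\big[R(\hat K_\pi,K)+(4+2k)^2w(K)+v(K)\big]d\pi\le\int B\,d\pi \tag{7}
$$
*for every finitely supported $\pi$. Then some $\Pi\in\mathcal M_k$ has $R(\hat K_\Pi,K)\le B(K)$ for all $K\in\mathcal K$. In case (i), $\Pi$ is regular.*

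The proof is in Appendix B.

*Proof of Theorem 1.* Let $B$ be the right side of the claimed inequality. By (2) and (3), condition (7) holds with $v=\epsilon\|K\|^2$. ∎

For example, take the family of all graphs with at most $s$ edges. Theorem 1 then says that the MSE of any covariance selection method on this family is nearly matched by Bayesian model averaging over the same graphs.

### B. The constant is exact

At $K=tI$, we have $t\tau\sim\chi^2_\nu$. The estimator $aI/\tau$ therefore has normalized MSE
$$
\frac{R(aI/\tau,tI)}{\|tI\|^2}=E\Big(\frac a{\chi^2_\nu}-1\Big)^2=\frac2{\nu-2}+(a-\nu+4)^2c_\nu . \tag{8}
$$

**Theorem 2.** *For every $\Pi\in\mathcal M_k$, there is a $t>0$ such that*
$$
\frac{R(\hat K_\Pi,tI)}{\|tI\|^2}>\frac2{\nu-2}+(4+2k)^2c_\nu .
$$

The proof is in Appendix C. Comparing with $a=\nu-4$ in (8) and using Theorem 1, we obtain
$$
\sup_{\hat K}\ \inf_{\Pi\in\mathcal M_k}\ \sup_{K\in\mathcal K}\frac{R(\hat K_\Pi,K)-R(\hat K,K)}{\|K\|^2}=\frac{(4+2k)^2}{(np-2)(np-4)},
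$$
where $\hat K$ ranges over estimators with finite MSE. The price does not depend on the graphs. With $p=239$, as in the banded example of [8], and with $n=25$ and $k=0$, it is below $5\cdot10^{-7}$.

## IV. Domination by posterior means

We now fix the graph and show that the MVUE and the MLE can each be improved by more than the price of a proper prior.

### A. An admissible posterior mean dominates the MVUE

**Theorem 3.** *Let $\mathcal G$ be any graph, let $n\ge5$, and suppose that the MVUE exists. If $p\ge2$, there is a regular prior $\Pi$ on $\mathcal K_{\mathcal G}$ such that*
$$
R(\hat K_\Pi,K)\le R(U,K)-(8p^2-8p-13)\,w(K)\qquad\text{for all }K\in\mathcal K_{\mathcal G}.
$$
*Thus $\hat K_\Pi$ takes values in $\mathcal K_{\mathcal G}$, is admissible, and has strictly smaller MSE than the MVUE everywhere. If $p=1$, no posterior mean under a proper prior dominates the MVUE.*

*Proof.* Let $\pi$ have finite support. Put $u=\sqrt m$, and let $\Gamma$ be the common value of the two sides of (4). Define
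$$
\varphi(T)=\tau^{-s}\prod_iT_{ii}^{1/2},\qquad s=\frac{p-1}2 .
$$
Since $\sum T_{ii}^{-1}\ge p^2/\tau$ and $\sum T_{ii}^{-2}\ge p^3/\tau^2$,
$$
-\frac{\Delta\varphi}{\varphi}=\sum_i\Big[\frac1{4T_{ii}^2}+\frac s{T_{ii}\tau}-\frac{s(s+1)}{\tau^2}\Big]\ge\frac{p\,[p^2+(p-1)^2]}{4\tau^2}.
$$
For $u\in C_c^\infty(\mathcal Q)$, integration by parts gives
$$
\int\|\nabla u\|^2+\int u^2\frac{\Delta\varphi}\varphi=\int\varphi^2\|\nabla(u/\varphi)\|^2\ge0 .
$$
The inequality extends to $H^1_0(\mathcal Q)$ by Fatou's lemma. Therefore
$$
\Gamma\ge A\int w\,d\pi,\qquad A=8p^2-8p+4 .
$$
On the other hand, $\langle K,T\rangle\sim\chi^2_\nu$ under $K$, so (1) and (6) give
$$
\Gamma\ge4\int E_K\,d(T)^{-2}\,d\pi\ge4c_\nu\int\|K\|^2d\pi .
$$
Averaging these bounds with weights $1-1/A$ and $1/A$ yields
$$
\Gamma\ge\int\Big[(A-1)w+\frac{4c_\nu}{A}\|K\|^2\Big]d\pi .
$$
This is (7) with $k=0$, $\epsilon=4c_\nu/A$ and $B=R(U,\cdot)-(A-17)w$. Lemma 2(i) gives the prior.

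For $p=1$, the MVUE is $(n-2)/\tau$. The claim follows from (8) and Theorem 2. ∎

In decomposable models, [8] shows that the MVUE dominates the MLE and that $U-I/\tau$ has MSE $R(U,K)-3w(K)$. Since $8p^2-8p-13\ge3$, the admissible estimator of Theorem 3 is at least as good as all three at every $K$.

### B. A posterior mean dominates the MLE

The comparison between the MVUE and the MLE in [8] relies on decomposability. For general graphs, we use the likelihood equations directly.

**Theorem 4.** *Let $\mathcal G$ be any graph and let $n\ge5$. Suppose that the MLE exists with probability one and has finite MSE. Then it is dominated by the posterior mean under a proper prior on $\mathcal K_{\mathcal G}$ if and only if $p\ge2$.*

*Proof.* Put $a_i=1/(S_{ii}\tau)$ and $V_{ij}=a_iS_{ij}$. Since $S_{ij}^2\le S_{ii}S_{jj}$, we have $\|V\|^2\le\sum_ia_i$.

The likelihood equations give $[\hat K_{\rm MLE}S]_{ii}=n$. Let $x_i$ be the $i$th row of $X$. Gaussian integration by parts, which is valid here because $n\ge5$, gives
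$$
E_K\{a_i[KS]_{ii}\}=E_K\operatorname{div}_{x_i}(a_ix_i)=E_K\{(n-2)a_i-2\tau^{-2}\}.
$$
Consequently,
$$
E_K\langle\hat K_{\rm MLE}-K,V\rangle=2E_K\Big\{\sum_ia_i+p\tau^{-2}\Big\}.
$$
Take $c=2(p+1)/p\le4$ and use $\sum_ia_i\ge p^2\tau^{-2}$. Then
$$
R(\hat K_{\rm MLE},K)-R(\hat K_{\rm MLE}-cV,K)\ge E_K\Big\{(4c-c^2)\sum_ia_i+\frac{4cp}{\tau^2}\Big\}\ge\frac{4(p+1)^2}p\,w(K).
$$
For $p\ge2$, the right side is at least $18w(K)$. Apply (2) to $\hat K_{\rm MLE}-cV$; that identity does not require symmetry. We obtain (7) with $k=0$, $v=w$ and $B=R(\hat K_{\rm MLE},\cdot)-w$, and Lemma 2(ii) gives the prior.

For $p=1$, use (8) with $a=n$ and Theorem 2. ∎

## V. Explicit estimators

The priors above are limits of fixed points and depend on $n$. For larger samples, they can be replaced by explicit ones.

### A. One prior for all large sample sizes

Let $\mathcal B=\{K\in\mathcal K_{\mathcal G}:\operatorname{Tr}K=1\}$, equipped with $(D-1)$-dimensional Lebesgue measure. For $y\in\mathcal Q$, define
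$$
h(y)=\Big(\int_{\mathcal B}\langle K,y\rangle^{-3D}dK\Big)^{-1/(3D)},\qquad \rho(y)\propto h(y)^{3/2}\,(1+\|y\|^2)^{1/2-D}.
$$
Let $\Pi_{\mathcal G}$ be the prior under which the incomplete covariance $y=\mathcal PK^{-1}$ has density $\rho$. Superharmonic priors are familiar from second order asymptotics at a fixed parameter, e.g., [20]. The following result holds at finite $n$ over the whole parameter space.

**Theorem 5.** *For every $p$, there is an $n_0(p)$ with the following property. For every graph on $p$ nodes with $D\ge3$, the prior $\Pi_{\mathcal G}$ is regular, and its posterior mean dominates the MVUE for every $n\ge n_0(p)$.*

*Proof.* Let $K_y$ be the parameter corresponding to $y$. Put $q=3D$ and $\ell(K)=\langle K,y\rangle$. Let $\ell_*(y)$ be the minimum of $\ell$ on the closure of $\mathcal B$, attained at $K_*$. By (1), $\ell_*$ is comparable to $d$. Also $\ell_*\le p/\operatorname{Tr}K_y$.

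The vector field $(K-K_*)\ell^{-q}$ has nonnegative flux out of the convex set $\mathcal B$. Its divergence is $(D-1-q)\ell^{-q}+q\ell_*\ell^{-q-1}$. Hence
$$
\operatorname{Tr}\nabla\log h=\frac{\int_{\mathcal B}\ell^{-q-1}}{\int_{\mathcal B}\ell^{-q}}\ge\frac\theta{\ell_*},\qquad \theta=1-\frac{D-1}{q}>\frac23 . \tag{9}
$$

We first check regularity. Since $\ell_*(y+tI)=\ell_*(y)+t$, integrating (9) over $0\le t\le1$ gives $h\le C\ell_*^\theta$ on bounded sets. As $3\theta/2>1$, the function $h^{3/2}(1+\ell_*^{-2})$ is integrable on bounded subsets of $\mathcal Q$. Both $h$ and $\ell_*$ are homogeneous of degree one, and $2D-5/2>D$. Thus $\rho\,(1+\ell_*^{-2})$ is integrable on $\mathcal Q$, and the prior is regular.

Next, $h$ is concave, being a negative power mean of positive linear functions. Homogeneity gives $\langle\nabla\log h,y\rangle=1$. With $s=D-1/2$ and $r^2=1+\|y\|^2$, we have $\sqrt\rho\propto h^{3/4}r^{-s}$ and
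$$
\frac{\Delta\sqrt\rho}{\sqrt\rho}=\frac34\frac{\Delta h}h-\frac3{16}\|\nabla\log h\|^2-\frac{s(D+3/2)}{r^2}+\frac{s(s+2)\|y\|^2}{r^4}.
$$
Since $s+2=D+3/2$, inequality (9) yields
$$
\frac{\Delta\sqrt\rho}{\sqrt\rho}\le-\frac3{16}\|\nabla\log h\|^2\le-\frac{\|K_y\|^2}{12p^3}. \tag{10}
$$

Let $m_n$ be the marginal density of $T/n$. Appendix D shows that, for all large $n$ and all $y\in\mathcal Q$,
$$
\|\nabla\log\rho\|\le C\|K_y\|,\qquad\Big\|\nabla\log\frac{m_n}\rho\Big\|\le\epsilon_n\|K_y\|,\qquad\Big|\Delta\log\frac{m_n}\rho\Big|\le\epsilon_n\|K_y\|^2, \tag{11}
$$
where $C$ and the sequence $\epsilon_n\to0$ depend only on $p$.

Now $4\Delta\sqrt m/\sqrt m=\|\nabla\log m\|^2+2\Delta\log m$. Thus (10) and (11) give $\Delta\sqrt{m_n}<0$ throughout $\mathcal Q$ once $n$ is large. Since $\|K_y\|\le p/d(y)$, Lemma 1(a) and (c) apply after rescaling by $n$, and the theorem follows. ∎

### B. Closed form estimators in the saturated model

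Here $U=(n-p-1)S^{-1}$. Put $\sigma=(1+\operatorname{Tr}S)/p$ and $W=(S+\sigma I)^{-1}$.

**Theorem 6.** *Let the graph be complete and let $p\ge2$.*

*(a) For $n\ge p+4$, the estimator*
$$
\hat K_1=(n-p-4)S^{-1}+\frac{p+5}\sigma I
$$
*dominates the MLE.*

*(b) For $n\ge4p+11$, the estimator*
$$
\hat K_2=\Big(n-p-\frac72\Big)S^{-1}+(p+4)\Big[\Big(\frac3\sigma-\frac{2\operatorname{Tr}W}p\Big)I-2W\Big]
$$
*dominates the MVUE.*

*In the stated ranges, both are posterior means under regular priors, and hence are positive definite and admissible.*

The first estimator is of the Efron–Morris type [3].

*Proof.* Both estimators equal $U-2\nabla\log m$, where
$$
m(S)=(\det S)^a\det(S+\sigma I)^b\,\sigma^{-pc}. \tag{12}
$$
The parameters $(a,b,c)$ are $(\frac32,0,\frac{p+5}2)$ for $\hat K_1$ and $(\frac54,p+4,\frac32(p+4))$ for $\hat K_2$. The domination claims follow from (5) and the inequalities in Appendix E.

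It remains to show that $m$ is proportional to the marginal density under a regular prior. Put $\alpha=\frac{n-p-1}2-a-b$ and
$$
\Lambda(S)=\frac{m(S)}{(\det S)^{(n-p-1)/2}}=(\det S)^{-\alpha}\det(I+\sigma S^{-1})^b\sigma^{-pc}.
$$
We claim that $\Lambda(S)=\int e^{-\langle K,S\rangle/2}d\mu(K)$ for a positive measure $\mu$ on the positive definite matrices. Every negative power of $\sigma$ is such a transform, of a gamma measure on the ray $\{tI:t>0\}$. Products of transforms correspond to convolutions of measures.

In case (a), $2\alpha$ is a nonnegative integer. Up to a constant, $(\det S)^{-\alpha}$ is the transform of the image of Lebesgue measure under $Z\mapsto ZZ^T$, with $Z\in\mathbb R^{p\times2\alpha}$. The claim follows.

In case (b), $\alpha>(p-1)/2$. We use the zonal polynomials $C_\kappa$, which are nonnegative on positive definite matrices, and the symbol $(x)_\kappa=\prod_i\prod_{j=1}^{\kappa_i}(x-\frac{i-1}2+j-1)$. Two standard identities are [21, Ch. 7]
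$$
\det(I+A)^b=\sum_\kappa\frac{(-1)^{|\kappa|}(-b)_\kappa}{|\kappa|!}C_\kappa(A),
$$
$$
\int_{K\succ0}e^{-\langle K,S\rangle}(\det K)^{\alpha-\frac{p+1}2}C_\kappa(K)\,dK=(\alpha)_\kappa\Gamma_p(\alpha)(\det S)^{-\alpha}C_\kappa(S^{-1}).
$$
Since $b$ is a positive integer, the first sum involves only partitions with $|\kappa|\le pb$, and its coefficients are nonnegative. Thus $\Lambda$ is a nonnegative combination of the functions $(\det S)^{-\alpha}C_\kappa(S^{-1})\sigma^{|\kappa|-pc}$. Each is a transform because $|\kappa|<pc$. This proves the claim.

The prior $(\det K)^{-n/2}d\mu$ has marginal density proportional to $m$. Its posterior second moment is $4\Delta\Lambda/\Lambda\le C\lambda_{\min}(S)^{-2}$. Moreover,
$$
m\le C(\det S)^a\sigma^{p(b-c)},\qquad a>1,\qquad p(c-a-b)>\frac{p(p+1)}2 .
$$
Hence $m\,(1+\lambda_{\min}(S)^{-2})$ is integrable both at the boundary and at infinity. After normalization, the prior is regular. ∎

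## VI. Conclusion and future work

We showed that in every Gaussian graphical model with at least two variables, the MVUE is dominated by an admissible, positive definite posterior mean. The MLE is also dominated by a posterior mean. Requiring a proper prior costs exactly $16/((np-2)(np-4))$ in worst-case normalized MSE.

Several questions remain. For small samples, our priors are not explicit, and an efficient algorithm for them would be valuable. We have not evaluated $n_0(p)$ in Theorem 5, nor optimized the bound $4p+11$ in Theorem 6. For non-decomposable graphs, we have not shown that the posterior mean in Theorem 4 can be chosen admissible.

## Appendix A. Proof of Lemma 1

For $Z\in\mathcal L$ with $K+Z\succ0$, unbiasedness at $K+Z$ reads
$$
E_K\{(U-K)e^{-\langle Z,T\rangle/2}\}=Z\,E_Ke^{-\langle Z,T\rangle/2}.
$$
Both sides extend holomorphically to $K+\operatorname{Re}Z\succ0$. Taking $Z$ imaginary shows that the law $P_K$ of $T$ satisfies $2\nabla P_K=(U-K)P_K$ as distributions on all of $\mathcal L$.

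A finite measure whose gradient is a finite measure is continuous under translation in total variation, so it has a density. Write this density as $b_n(T)(\det K)^{n/2}e^{-\langle K,T\rangle/2}$, so that $2\nabla b_n=Ub_n$. For a proper prior, $m=b_n\Lambda$, where
$$
\Lambda(T)=\int(\det K)^{n/2}e^{-\langle K,T\rangle/2}d\pi
$$
is smooth on $\mathcal Q$ and $\hat K_\pi=-2\nabla\log\Lambda$. This proves (a).

If $\pi$ has finite support, the identity in (a) holds on all of $\mathcal L$. Since $\int\|U-\hat K_\pi\|^2m<\infty$, we get $\sqrt m\in H^1(\mathcal L)$, and (2) gives (4). The function $\sqrt m$ vanishes outside $\overline{\mathcal Q}$. Translating its support by a small multiple of $I$, truncating and mollifying shows that it belongs to $H^1_0(\mathcal Q)$. This proves (b).

For (c), put $H=-2\nabla\log m$. The identity
$$
\int\langle H,\nabla(u^2)\rangle=-\int u^2\operatorname{div}H
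$$
holds for $u\in C_c^\infty(\mathcal Q)$. By (6), both sides are continuous on $H_0^1(\mathcal Q)$. Taking $u^2$ to be the density of $P_K$ gives $E_K\langle H,U-K\rangle=-2E_K\operatorname{div}H$. The MSE difference is therefore $E_K\{\|H\|^2-4\operatorname{div}H\}$, which is (5). ∎

## Appendix B. Proof of Lemma 2

We may assume that $B$ is finite somewhere. Applying (7) to point masses gives $B\ge v>0$. Put
$$
g=\frac{4+2k}{1+\tau}\,I .
$$
Since $E_K\|g\|^2\le(4+2k)^2w(K)$, relations (2) and (7) give
$$
\int\big[R(\hat K_\pi+g,K)-B(K)\big]d\pi\le-\int v\,d\pi \tag{13}
$$
for every finitely supported $\pi$.

*Step 1: finite parameter sets.* Choose $K_1,K_2,\ldots$ so that the pairs $(K_i,B(K_i))$ are dense in $\{(K,B(K)):B(K)<\infty\}$. Put $\eta=v(K_1)/B(K_1)$.

Fix $j$. For a probability vector $q\in\mathbb R^j$, define $\pi_q=\sum_iq_i\delta_{K_i}/v(K_i)$ and
$$
F_i(q)=\frac{R(\hat K_{\pi_q}+g,K_i)-B(K_i)}{v(K_i)}+\frac{1_{\{i=1\}}}{\max(q_1,\eta/2)} .
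$$
These functions are continuous by bounded convergence, and (13) gives $\sum_iq_iF_i(q)\le0$.

By Brouwer's theorem, the map $q_i\mapsto(q_i+F_i^+)/(1+\sum_lF_l^+)$ has a fixed point. There, $F_i^+=q_i\sum_lF_l^+$. If the sum were positive, we would have $F_i>0$ whenever $q_i>0$, a contradiction. Hence all $F_i\le0$. In particular, $F_1\le0$ forces $q_1\ge\eta$.

We have obtained a measure $\pi_j$ such that $v\pi_j$ is a probability measure with mass at least $\eta$ at $K_1$, and
$$
R(\hat K_{\pi_j}+g,K_i)\le B(K_i),\qquad i\le j. \tag{14}
$$

*Step 2: passage to the limit.* The space $\mathcal K$ is locally compact. Along a subsequence, $v\pi_j$ converges vaguely to a measure $v\pi$ of mass at most one, with mass at least $\eta$ at $K_1$.

In case (ii), $T\in\mathcal Q$ almost surely, so $\langle K,S\rangle\ge d(T)\|K\|$. By (3) and $n>4$, the function
$$
K\mapsto(1+\|K\|)f_K(X)/v(K) \tag{15}
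$$
tends to zero as $K$ leaves the compact subsets of $\mathcal K$. The numerator and denominator of $\hat K_{\pi_j}$ therefore converge almost everywhere to those of $\hat K_\pi$.

In case (i), insert a continuous cutoff equal to one for $\|K\|\le r$ and zero for $\|K\|\ge2r$, where $r\ge1$. With this cutoff, (15) again tends to zero outside compact sets. At $K=0$, this uses $(\det K)^{n/2}\le\|K\|^{\nu/2}$ and $\nu>4$. The omitted parts of the numerator and denominator have $L^1(dX)$ norm at most $2/(\epsilon r)$, for every $\pi_j$ and for $\pi$. Both therefore converge locally in measure, and almost everywhere along a further subsequence.

In either case, $f_\pi>0$ because of the atom at $K_1$. Thus $\hat K_{\pi_j}\to\hat K_\pi$ almost everywhere. Fatou's lemma and (14) give $R(\hat K_\pi+g,K_i)\le B(K_i)$ for all $i$. Every MSE function is lower semicontinuous in $K$, again by Fatou's lemma. By the choice of the $K_i$,
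$$
R(\hat K_\pi+g,K)\le B(K)\qquad\text{for all }K\in\mathcal K .
$$

*Step 3: the proper prior.* Let $\gamma$ be the $\chi^2_{4+2k}$ distribution, so that $\int e^{-t\tau/2}d\gamma(t)=(1+\tau)^{-k-2}$. Let $\Pi$ be the image of
$$
\Big(\frac{\det K}{\det(K+tI)}\Big)^{n/2}d\pi(K)\,d\gamma(t) \tag{16}
$$
under $(K,t)\mapsto K+tI$. This map preserves the zero pattern, so $\Pi$ is a measure on $\mathcal K$.

Multiplying (16) by $f_{K+tI}(X)$ gives the product of $f_K(X)\,d\pi(K)$ and $e^{-t\tau/2}d\gamma(t)$. Therefore
$$
f_\Pi=(1+\tau)^{-k-2}f_\pi,\qquad \hat K_\Pi=\hat K_\pi+g .
$$
In both cases $w\le Cv$, so
$$
\int(1+\tau)^kf_\Pi\,dX\le\frac1p\int w\,d\pi<\infty .
$$
Thus $\Pi$ has finite mass. Since $(\operatorname{Tr}K^{-1})^k\le CE_K\tau^k$, its normalization belongs to $\mathcal M_k$.

Finally, the determinant ratio in (16) is at most one, and the posterior second moment of $t$ is at most $\int t^2d\gamma$. Hence
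$$
\int\|K\|^2d\Pi\le2\int\|K\|^2d\pi+2p\,\Pi(\mathcal K)\int t^2d\gamma ,
$$
which is finite in case (i). ∎

## Appendix C. Proof of Theorem 2

Let $N(s)$ be the normalized MSE of $\hat K_\Pi$ at $K=e^{-s}I$. Put $a=\nu+2k$, and let $N_*$ be the value of (8). Suppose, to the contrary, that $N(s)\le N_*$ for all $s$.

Under $K=tI$, the matrix $\Omega=S/\tau$ is independent of $\tau$. Its law does not depend on $t$, and $E\Omega=I/p$. Put
$$
\Lambda(S)=\int(\det K)^{n/2}e^{-\langle K,S\rangle/2}d\Pi .
$$
The marginal density of $\tau$ under $\Pi$ is proportional to $r^{\nu/2-1}E\Lambda(r\Omega)$, and it has a finite $k$th moment. Since $E\Lambda(r\Omega)$ decreases in $r$, it is finite for every $r>0$. Integrating over $[r/2,r]$ also gives
$$
r^{a/2}E\Lambda(r\Omega)\to0\qquad(r\to\infty). \tag{17}
$$

The function $\log\Lambda$ is convex and $\hat K_\Pi=-2\nabla\log\Lambda$, with one-sided derivatives at singular matrices. Consequently,
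$$
\big\langle\hat K_\Pi(r\Omega)-\hat K_\Pi(rI/p),\ r\Omega-rI/p\big\rangle\le0 .
$$
Taking expectations gives
$$
\psi(r):=\frac rp\,E\operatorname{Tr}\hat K_\Pi(r\Omega)\ge E\langle\hat K_\Pi(r\Omega),r\Omega\rangle=E\{-2r\,\partial_r\log\Lambda(r\Omega)\}.
$$
Put $\phi(s)=\psi(e^s)-a$. Using $\Lambda(\Omega)\ge\Lambda(I)>0$, Jensen's inequality and (17), we find
$$
\int_0^L\phi\ge2\log\Lambda(I)-2\log\big[e^{aL/2}E\Lambda(e^L\Omega)\big]\to\infty\qquad(L\to\infty). \tag{18}
$$

Let $Z\sim\chi^2_\nu$ and $\xi=2(a/Z-1)/Z$. Projecting the estimator onto the multiples of $I$ and conditioning on $\tau$ gives
$$
N(s)\ge E\Big(\frac{a+\phi(s+\log Z)}Z-1\Big)^2\ge N_*+E\{\xi\,\phi(s+\log Z)\}. \tag{19}
$$
Restricting the first expectation to $1\le Z\le e$ shows that $\sup_s\int_s^{s+1}|\phi|<\infty$. Therefore
$$
\Big|\int_0^L\phi(s+z)\,ds-\int_0^L\phi(s)\,ds\Big|\le C(1+|z|).
$$
Since $\nu>4$, we have $E\{|\xi|(1+|\log Z|)\}<\infty$. Integrating (19) over $[0,L]$ now yields
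$$
0\ge E\xi\int_0^L\phi-C .
$$
But $E\xi=2(4+2k)c_\nu>0$, which contradicts (18). ∎

## Appendix D. A uniform Laplace approximation

We prove (11). All constants depend only on $p$.

Fix $y_0\in\mathcal Q$, put $K_0=K_{y_0}$, and replace $X$ by $K_0^{1/2}X$. The model space becomes $\mathcal L_0=K_0^{-1/2}\mathcal LK_0^{-1/2}$, which contains $I$. Denote its orthogonal projection by $\mathcal P_0$.

The statistic $T/n$ and its mean undergo the same linear isomorphism, $y\mapsto\mathcal P_0(K_0^{1/2}yK_0^{1/2})$. This map sends $y_0$ to $I$, has norm at most $\|K_0\|$, and preserves the ratio $m_n/\rho$. We work in the new coordinates and scale $m_n$ and $\rho$ so that $\rho(I)=1$. It suffices to show that $\rho$ is bounded in $C^2$ near $I$ and that $m_n-\rho\to0$ in $C^2$ there, uniformly in $y_0$.

*Bounds on the prior.* For positive definite $K\in\mathcal L_0$, let $J(K)$ be the determinant of the quadratic form $z\mapsto\operatorname{Tr}\{(K^{-1}z)^2\}$ on $\mathcal L_0$. The prior density of $K$ is $\omega(K)=\rho(\mathcal P_0K^{-1})J(K)$. Put $\kappa(K)=\|K\|+\|K^{-1}\|$.

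Each linear function in the definition of $h$, divided by its value at $y_0$, has the form $\operatorname{Tr}(MK^{-1})$ with $M\succeq0$ and $\operatorname{Tr}M=1$. It lies between $1/\kappa$ and $\kappa$, and its $j$th derivatives in $K$ are $O(\kappa^{j+1})$.

The original incomplete covariance is $\mathcal P(K_0^{-1/2}K^{-1}K_0^{-1/2})$. Its norm is comparable to its trace, so it lies between $\|y_0\|/(C\kappa)$ and $C\kappa\|y_0\|$. Its $j$th derivatives are $O(\kappa^{j+1}\|y_0\|)$.

It follows that $\rho(\mathcal P_0K^{-1})$ and $\omega(K)$, with their first three derivatives, are bounded by $C\kappa^C$.

*An exact formula.* The derivative of $K\mapsto\mathcal P_0K^{-1}$ at $I$ is minus the identity. Hence, for $y$ in a ball of fixed radius about $I$, the solution $A(y)\in\mathcal L_0$ of $\mathcal P_0A^{-1}=y$ satisfies $\|A-I\|\le1/4$ and has uniformly bounded derivatives of each order. Define
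$$
\Phi(z,y)=\tfrac12\big[\operatorname{Tr}(A^{-1}z)-\log\det(I+A^{-1}z)\big].
$$
At the observation $y$, the likelihood ratio of $A+z$ to $A$ is $e^{-n\Phi(z,y)}$. Computing the density under $A$ by Fourier inversion gives, for large $n$,
$$
m_n(y)=\Big(\frac n{4\pi}\Big)^D\int_{\mathcal L_0}e^{n\Phi(iz,y)}dz\int_{A+z\succ0}e^{-n\Phi(z,y)}\,\omega(A+z)\,dz . \tag{20}
$$

*The limit.* In the first integral, $|e^{n\Phi(iz,y)}|\le(1+\|z\|^2/C)^{-n/4}$. The first two $y$-derivatives of $\Phi(iz,y)$ are $O(\|z\|^2)$ for all $z$, since $\|(A+iz)^{-1}\|\le C$.

In the second integral, on $\|z\|\ge1/4$ we have $\Phi\ge C^{-1}\log\kappa(A+z)$, where $\kappa\ge2$. The first two $y$-derivatives of $\Phi$ and of $\omega(A+z)$ are $O(\kappa^C)$. This region thus contributes an exponentially small amount, together with two derivatives. The integrand vanishes to high order at the boundary of the cone, so differentiation produces no boundary terms. On $\|z\|\le1/4$, we have $\Phi\ge\|z\|^2/C$, and its first two $y$-derivatives are $O(\|z\|^2)$.

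Now substitute $z=\zeta/\sqrt n$ in both integrals. By the preceding bounds, for large $n$ the remaining integrands and their first two $y$-derivatives have a common integrable majorant. On bounded sets of $\zeta$, both exponents equal
$$
-\tfrac14\operatorname{Tr}\{(A^{-1}\zeta)^2\}+O(n^{-1/2}),
$$
and $\omega(A+\zeta/\sqrt n)=\omega(A)+O(n^{-1/2})$. These estimates hold in $C^2$ with respect to $y$, uniformly in $y_0$.

Each limiting Gaussian integral equals $(4\pi)^{D/2}J(A)^{-1/2}$. Thus (20) converges in $C^2$ to $\omega(A)/J(A)=\rho(y)$, uniformly in $y_0$. ∎

## Appendix E. Technical inequalities

We prove the domination claims of Theorem 6. Let $\lambda_i$ be the eigenvalues of $S/\sigma$; their average is at most one. Define
$$
y_i=\frac1{1+\lambda_i},\qquad\bar y=\frac1p\sum_iy_i,\qquad Z=\sum_i\frac1{\lambda_i},\qquad g_i=b(y_i+\bar y)-c .
$$
Differentiating (12) gives
$$
\nabla\log m=aS^{-1}+bW+\Big(\frac bp\operatorname{Tr}W-\frac c\sigma\Big)I,
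$$
$$
\Delta\log m=-\frac a2\big[\operatorname{Tr}S^{-2}+(\operatorname{Tr}S^{-1})^2\big]-\frac b2\Big[(\operatorname{Tr}W)^2+\Big(1+\frac6p\Big)\operatorname{Tr}W^2\Big]+\frac c{\sigma^2}.
$$
Since $d(S)=\lambda_{\min}(S)$, Lemma 1(c) applies. The MSE difference from the MVUE is $4E_K\{\Psi/\sigma^2\}$, where
$$
\Psi=(a^2-a)\sum_i\lambda_i^{-2}-aZ^2+2a\sum_i\frac{g_i}{\lambda_i}+\sum_ig_i^2-b\Big[p^2\bar y^2+\Big(1+\frac6p\Big)\sum_iy_i^2\Big]+2c .
$$

*Part (a).* The MLE corresponds to $(a,b,c)=(-\frac{p+1}2,0,0)$. Since $\sum\lambda_i^{-2}\ge p$, its value of $\Psi$ exceeds $p(p+1)(p+3)/4$. For $\hat K_1$, the bound $Z\ge p$ gives
$$
\Psi\le-\tfrac34p^2+p(c^2-3c)+2c=\frac{p(p+1)(p+3)}4+5-p-\tfrac34p^2 .
$$
The last three terms have nonpositive sum for $p\ge2$.

*Part (b).* Put $z=2\bar y-1$, which lies in $[0,1]$ by Jensen's inequality. Let $V=p^{-1}\sum_i(y_i-\bar y)^2$. Since $(1-y_i)^2=\lambda_i\,y_i(1-y_i)$, the Cauchy–Schwarz inequality gives
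$$
(1-\bar y)^2\le\bar y(1-\bar y)-V .
$$
Thus $V\le z(1-z)/2$. With $c=3b/2$, this implies
$$
\sum_ig_i^2=pb^2\big[V+(z-\tfrac12)^2\big]\le\frac{pb^2}4 .
$$
Using $a=5/4$ and $y_i/\lambda_i=1/\lambda_i-y_i$, the other terms satisfy
$$
(a^2-a)\sum_i\lambda_i^{-2}-aZ^2\le-\tfrac{15}{16}Z^2,\qquad 2a\sum_i\frac{g_i}{\lambda_i}=\tfrac54b\,[zZ-p(1+z)],
$$
$$
p^2\bar y^2+\Big(1+\frac6p\Big)\sum_iy_i^2\ge\tfrac14(p^2+p+6)(1+3z^2).
$$
Substitute these bounds, use $b=p+4$, and complete the square:
$$
\Psi\le-\tfrac{15}{16}\big(Z-\tfrac23bz\big)^2+\frac b4\Big[6-2p+\big(\tfrac53b-3(p^2+p+6)\big)z^2\Big].
$$
The coefficient of $z^2$ in the square bracket is negative. Also $1/\lambda_i=y_i/(1-y_i)\ge4y_i-1$, so for $p\ge2$,
$$
Z\ge p(1+2z)\ge p+\tfrac23bz .
$$
Consequently,
$$
\Psi\le-\tfrac{15}{16}p^2+\tfrac12(p+4)(3-p)\le-\tfrac34 .
$$
Hence $\hat K_2$ has strictly smaller MSE than the MVUE at every $K$. ∎
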